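\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ProofInAppendix}{\noindent\textit{Proved in Appendix~\ref{app:proofs}.}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{From Unit Invariance to Stein's Paradox:\\
When Weighted Geometric Means Can Be Beaten\\ on Average Slippage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
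An automated market maker (AMM) that concentrates liquidity around chosen prices is expected to pay for it elsewhere. A designer with no view on prices is therefore led to the weighted geometric means $\prod_i x_i^{w_i}$, which are also the invariants singled out by unit invariance.

We show that this reasoning holds for two or three assets and fails for four or more. Fix a distribution of swap orders that connects all tokens, with bounded sizes measured relative to pool value. Among all AMMs with positive reserves and no free lunch, including those with fees and hidden state, a weighted geometric mean minimizes expected slippage in the worst case over prices. With at most three assets, every AMM that does as well quotes the same swap outputs. With four or more, an explicit invariant has \emph{strictly lower expected slippage than every weighted geometric mean at every price vector}. This is an analogue of Stein's paradox in statistics.

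For uniformly chosen token pairs and $n\ge4$ assets, we give a pool that swaps up to $17\%$ of a reserve without slippage at its peg, yet beats the constant product at all prices on orders up to a small fixed fraction of a reserve. Finally, for small orders, we show that a sufficiently regular pool cannot be improved at all prices exactly when an associated diffusion is recurrent.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An automated market maker turns a stock of tokens into liquidity for traders. Designs such as StableSwap~\cite{Egorov} and Orbital~\cite{Orbital} do this very efficiently near a peg. The weighted geometric means of Balancer~\cite{Balancer}, which include the constant product, offer the same liquidity per unit of pool value at all prices.

Assmann and Degenbaev~\cite{AD} show that the latter family is forced, for fee-free pools whose state is their reserve vector, by validity invariance, Pareto efficiency, and \emph{unit invariance}. The last axiom says that rescaling any one token leaves the swap rule unchanged, so that no price is special. Their theorem describes what a designer obtains by imposing it. Should the designer impose it?

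We answer this question by dropping unit invariance and comparing mechanisms by the expected slippage of a random swap, at equal prices and equal pool value. The answer depends on the number $n$ of assets.

\paragraph{Two and three assets.}
Fix any order flow of bounded size that connects the tokens. For every $n$, the best worst-case slippage over prices is attained by a weighted geometric mean. For $n\le3$, every mechanism that meets this guarantee has the swap outputs of that weighted geometric mean. The competing mechanisms may have fees, memory, and nonconvex or discontinuous swap rules. Thus unit invariance follows from optimality.

\paragraph{Four or more assets.}
For $n\ge4$, every weighted geometric mean is strictly beaten at every price vector by a single invariant of the form
\[
\prod_i x_i^{w_i}\cdot\bigl(R^2+|T\log x|^2\bigr)^{\varepsilon},
\]
where $T$ is linear. The extra factor concentrates liquidity around a peg. The peg can be put anywhere, and the pool is better however wrong that choice turns out to be. Its advantage decays like the inverse square of the log-distance from the peg, and no mechanism achieves a slower decay.

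Near the peg the advantage can be large. For uniformly chosen pairs we construct a pool that is exactly constant-sum for swaps of up to $17\%$ of a reserve. It still beats the constant product at all other prices, on orders up to a fixed fraction of a reserve.

\paragraph{Undominated pools.}
For small orders we determine which regular pools admit no such improvement: they are those for which an explicit diffusion on log prices is recurrent. For uniformly chosen pairs and $n\ge4$, this yields a closed-form value function that dominates the constant product and is itself dominated by no smooth pool.

\paragraph{Proof method.}
We divide the value function of an arbitrary mechanism by that of the best weighted geometric mean. The ratio depends on $n-1$ relative log prices. If the mechanism is never worse, the ratio is superharmonic for a random walk whose steps are the price moves caused by the orders. Optimality of the weights says precisely that this walk has no drift. The threshold is then the familiar one between recurrence in dimensions one and two and transience in dimension three.

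\paragraph{Related work.}
Besides~\cite{AD}, axiomatic treatments of AMMs include~\cite{FPW,Lee,SKM}. Our model is a transition system, as in Lee~\cite{Lee}, and we use the value functions of~\cite{AC,AEC}. The closest optimality theorem is due to Schlegel, Kwa\'snicki, and Mamageishvili~\cite{SKM}. They show that the constant product is best for traders among invariants that are scale invariant, symmetric, sufficiently funded, and independent, meaning that the terms of a swap ignore the other reserves. Our concentrated pool has the first three properties and gives up the fourth.

Milionis et al.~\cite{MMRZ} classify the two-asset pools whose loss-versus-rebalancing is a constant fraction of pool value, and the constant product attains the largest such fraction. Goyal et al.~\cite{GRGM} optimize two-asset curves for a given belief about prices. Li et al.~\cite{LPVS} optimize weights within the geometric-mean family. We use no belief about prices and optimize over all mechanisms.

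In portfolio theory, Wong~\cite{Wong} proves that the equal-weighted portfolio, which is generated by the geometric mean, is maximal in every dimension. His order compares curvature in all directions at once, whereas ours averages over an order flow. Kardaras and Robertson~\cite{KR} connect robust growth with principal eigenfunctions and recurrence.

The pattern of our results comes from statistics. Stein~\cite{Stein56,JS} showed that the best translation-equivariant estimator of a normal mean is inadmissible exactly in dimension three and higher. Brown~\cite{Brown} linked admissibility to recurrence, and Stein~\cite{Stein81} built improved estimators from superharmonic functions. Our correction factor imitates Stein's, and Theorem~\ref{thm:undominated} is modeled on Brown's theorem. To our knowledge, the phenomenon has not been observed for market makers.

\paragraph{Contributions.}
The paper establishes the following:
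\begin{enumerate}[nosep]
\item A weighted geometric mean minimizes worst-case expected slippage, and for $n\le3$ this property determines the swap rule (Theorem~\ref{thm:main}(a,b)).
\item For $n\ge4$, all weighted geometric means are strictly dominated (Theorem~\ref{thm:main}(c)).
\item For uniformly chosen pairs and orders below a fixed size, a dominating pool can have a large region of zero slippage (Theorem~\ref{thm:flat}).
\item For small orders, recurrence characterizes the undominated regular pools (Theorem~\ref{thm:undominated}).
\end{enumerate}

\paragraph{Overview.}
Section~\ref{sec:model} sets up the model and states the main theorem. Section~\ref{sec:derivation} explains the threshold and presents the two further theorems. Section~\ref{sec:fees} considers fees and the costs borne by liquidity providers. All proofs are in Appendix~\ref{app:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
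\section{Model}\label{sec:model}

\subsection{Definitions}

There are $n\ge2$ tokens, and we put $d=n-1$. Products, quotients, and logarithms of vectors are taken coordinatewise, and $e_1,\dots,e_n$ is the standard basis. Let $P$ be the orthogonal projection onto $H=\one^\perp\subset\R^n$. For a price vector $p\in\R^n_{>0}$, the Euclidean norm
\[
r(p):=|P\log p|
\]
is its log-distance from the peg $p=\one$. For positive weights $w$ summing to $1$, write $\Phi_w(x)=\prod_i x_i^{w_i}$.

\begin{definition}[AMM]
An \emph{AMM} consists of a set of states, a reserve vector $x(s)\in\R^n$ for each state $s$, and a set of permitted transitions between states, called trades. Write $s\leadsto s'$ if a finite, possibly empty, sequence of trades leads from $s$ to $s'$. The \emph{value function} at $s$ is
\[
V_s(p):=\inf\{p\cdot x(s') : s\leadsto s'\}.
\]
\end{definition}

A state may record anything, including the whole trading history. The number $V_s(p)$ is the value left in the pool after arbitrage at prices $p$.

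\begin{definition}[Orders and slippage]
An \emph{order} $(i,j,\delta)$, with $i\ne j$ and $\delta>0$, pays in token $i$ worth $\delta$ times the pool value and takes out as much token $j$ as possible. At state $s$ and prices $p$, its \emph{output} $y(s,p;i,j,\delta)$ is the supremum of the numbers $y$ such that
\[
x(s')\le x(s)+\bigl(p\cdot x(s)\bigr)\Bigl(\frac{\delta}{p_i}e_i-\frac{y}{p_j}e_j\Bigr)
\quad\text{for some $s'$ with } s\leadsto s'.
\]
Its \emph{slippage} is $\delta-y(s,p;i,j,\delta)$.
\end{definition}

The output is nondecreasing in $\delta$, and hence measurable.

\begin{definition}[Order flow]
An \emph{order flow} is a probability distribution $\mu$ on orders such that $\delta$ is bounded and the pairs $(i,j)$ of positive probability form a strongly connected directed graph on the tokens.
\end{definition}

No symmetry is required. For example, all orders may be purchases or sales against one quote token.

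\begin{definition}[Cost]
The \emph{cost} from state $s$ at prices $p$ is the expected slippage after arbitrage:
\[
C_s(p):=\lim_{\epsilon\downarrow0}\ \inf\Bigl\{\int\bigl(\delta-y(s',p;i,j,\delta)\bigr)\,d\mu\ :\ s\leadsto s',\ \ p\cdot x(s')\le V_s(p)+\epsilon\Bigr\}.
\]
\end{definition}

The limit is needed because a cheapest reachable state need not exist. Taking the infimum favors the mechanism, which strengthens our lower bounds. Our upper bounds hold at every cheapest state.

\begin{definition}[Invariant pool]
An \emph{invariant} is a concave, strictly increasing function $\Phi:\R^n_{>0}\to\R_{>0}$ that is homogeneous of degree one. Its pool has state space $\R^n_{>0}$ and permits the trades that preserve $\Phi$.
\end{definition}

After arbitrage, the pool of $\Phi_w$ holds the fraction $w_k$ of its value in token $k$. Its output and cost therefore do not depend on prices:
\begin{equation}\label{eq:yw}
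y_w=w_j\Bigl(1-(1+\delta/w_i)^{-w_i/w_j}\Bigr),
\qquad
C(w)=\int(\delta-y_w)\,d\mu .
\end{equation}

\subsection{Assumptions}

We keep versions of the first two axioms of~\cite{AD}. The second is imposed only in the direction of trading, so that the pool may retain fees.

\begin{assumption}[Validity]\label{ass:valid}
Every state has $x(s)\in\R^n_{>0}$.
\end{assumption}

\begin{assumption}[No free lunch]\label{ass:pareto}
If $s\leadsto s'$ and $x(s')\le x(s)$, then $x(s')=x(s)$.
\end{assumption}

All AMMs below are required to satisfy both assumptions. Invariant pools do so automatically.

\begin{theorem}[The four-asset threshold]\label{thm:main}
Fix an order flow $\mu$. The function $C(w)$ has a unique minimizer $w^*$ among positive weights. Put $C^*=C(w^*)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every AMM has $\sup_pC_s(p)\ge C^*$ at every state $s$. More precisely, there are $K,R_0$ depending only on $\mu$ such that, for every price vector $q$ and every $R\ge R_0$, some $p$ with $r(p/q)\le R$ satisfies
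\[
C_s(p)\ge C^*-K/R^2 .
\]
\item Let $n\le3$, and suppose that a state $s$ of an AMM has $C_s(p)\le C^*$ for all $p$. Then no sequence of trades from $s$ lowers $\Phi_{w^*}$ below its value at $x(s)$, and every point of the level set through $x(s)$ is a limit of reachable reserves. In particular, every order at $s$ has the same output as in the pool of $\Phi_{w^*}$ with reserves $x(s)$.
\item Let $n\ge4$. There are a linear map $T:\R^n\to\R^{d}$ with kernel $\R\one$ and constants $R,\varepsilon,c>0$ such that
\[
\Phi(x)=\Phi_{w^*}(x)\,\bigl(R^2+|T\log x|^2\bigr)^{\varepsilon}
\]
is an invariant whose pool accepts swaps of every size and satisfies
\[
C_s(p)\le C^*-\frac{c}{1+r(p)^2}\qquad\text{for all } s \text{ and } p.
\]
\end{enumerate}
\end{theorem}
\ProofInAppendix

\begin{remark}
Every pool in the classification of~\cite{AD} has constant cost $C(w)\ge C^*$, so the pool in (c) beats all of them at every price. Rescaling the tokens moves its peg to any desired price vector. By (a), the exponent $2$ in (c) cannot be lowered.
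\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of the Threshold}\label{sec:derivation}

The threshold is easiest to see for smooth pools, small orders, and uniformly chosen pairs. We describe that case here. The proof of Theorem~\ref{thm:main} in the appendix needs none of these simplifications.

\subsection{Small orders}

\noindent\textbf{Step~(a): Describe the pool by its value function.}
Let $V$ be positive, $C^2$, and homogeneous of degree one. At prices $p$ the corresponding pool holds $x=\nabla V(p)$. Put $z=\log p$ and $f(z)=\log V(e^z)$. The \emph{value shares} and the \emph{depth matrix} are
\begin{equation}\label{eq:D}
\pi=\nabla f,\qquad D=\diag(\pi)-\pi\pi^\top-\nabla^2f .
\end{equation}
Differentiation gives $D\one=0$ and
\begin{equation}\label{eq:dx}
\diag(p)\,\nabla^2V\,\diag(p)=-VD,\qquad\text{that is,}\qquad \frac{p\,dx}{V}=-D\,dz .
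\end{equation}
We regard $D$ as an operator on $H$. The pool is \emph{smooth} if $\pi>0$ and $D$ is positive definite everywhere.

\medskip\noindent\textbf{Step~(b): Slippage is inverse depth.}
By \eqref{eq:dx}, a small order moves relative log prices by $-\delta D^{-1}(e_i-e_j)+o(\delta)$. Integrating the exchange rate gives
\begin{equation}\label{eq:small}
\delta-y=\tfrac12\delta^2\,(e_i-e_j)^\top D^{-1}(e_i-e_j)+o(\delta^2).
\end{equation}
The average of $(e_i-e_j)(e_i-e_j)^\top$ over ordered pairs is $2P/d$. Average slippage is therefore proportional to $\tr D^{-1}$. The constant product has $D=I/n$, and its value function is a multiple of
\[
G(p):=(p_1\cdots p_n)^{1/n}.
\]

\medskip\noindent\textbf{Step~(c): Divide by the geometric mean.}
Write $V(p)=G(p)\,\varphi(P\log p)$. Taking the trace in \eqref{eq:D} yields
\[
\tr D=\frac dn-\frac{\Delta\varphi}{\varphi}.
\]
Since $\tr D^{-1}\ge d^2/\tr D$, a pool that is nowhere worse than the constant product has $\Delta\varphi\le0$.

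\medskip\noindent\textbf{Step~(d): Count dimensions.}
A positive superharmonic function on $\R^d$ is constant if $d\le2$. If $d\ge3$, then $(1+|z|^2)^{-\varepsilon}$ is strictly superharmonic for small $\varepsilon$. The depth it adds is of order $\varepsilon$, while the loss from spreading depth unevenly over directions is of order $\varepsilon^2$.

\subsection{Role of the Assumptions}

The two assumptions give $V_s(p)\ge\min_ip_ix_i(s)>0$, and this positivity drives Step~(d). Strong connectivity makes the optimal weights positive and lets orders move prices in all $d$ directions.

As in Stein's paradox, the gain concerns an average. Suppose a state has output at least $y_w$ on every order of every size. Letting $\delta\to\infty$ shows that each value share is at least the corresponding weight, so the shares must equal $w$.

\subsection{Derivation of a Concentrated Pool}

A superharmonic function may have a conical peak. Such a peak in the value function corresponds to a flat piece of the trading surface, where the pool is constant-sum.

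\begin{theorem}[Zero slippage at the peg, lower slippage everywhere]\label{thm:flat}
There is an absolute constant $\tau_0>0$ with the following property. For $n\ge4$, put
\[
V(p)=G(p)\,\bigl(2+r(p)\bigr)^{-1/(2n)},\qquad \Phi(x)=\inf_p\frac{p\cdot x}{V(p)} .
\]
Then $\Phi$ is a token-symmetric $C^1$ invariant whose pool accepts swaps of every size. Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item From equal reserves, every swap of at most $1/(4\sqrt2)>17\%$ of a reserve executes one for one.
\item At every state, evaluated at its spot prices $\nabla\Phi(x)$, and for every $0<\delta\le\tau_0/n$, the slippage averaged over ordered pairs is strictly smaller than that of the constant product.
\item At spot prices with $r=r(p)>0$, the ratio of these two averages tends, as $\delta\to0$, to a limit of at most $1.65/(n-1)+4r+2r^2$.
\end{enumerate}
\end{theorem}
\ProofInAppendix

\medskip
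In the constant-product pool, $\delta=\tau_0/n$ is the fraction $\tau_0$ of a reserve. We do not compute $\tau_0$. By Theorem~\ref{thm:main}(b), nothing like (b) is possible with two or three assets, even for a single order size.

\subsection{Extension to Other Invariants}

We now ask which pools cannot be improved at all prices, in the limit of small orders. Fix a positive definite operator $Q$ on $H$, such as $\int\delta^2(e_i-e_j)(e_i-e_j)^\top d\mu$. In view of \eqref{eq:small}, define the \emph{price impact} of a smooth pool to be $\mathcal I_V=\tr(QD^{-1})$.

\begin{definition}[Dominated and regular pools]
A smooth pool is \emph{dominated} if another smooth pool has price impact that is nowhere larger and somewhere smaller. It is \emph{regular} if $f$ is $C^\infty$ with bounded derivatives of every positive order, and the shares $\pi_k$ and the eigenvalues of $D$ are bounded away from zero.
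\end{definition}

Put $A=D^{-1}QD^{-1}$, extended by $A\one=0$. Regarding functions on $H$ as functions on $\R^n$ that are constant along $\one$, define
\[
L_V\varphi:=\tr\Bigl(A\bigl[\nabla^2\varphi-\diag(\nabla\varphi)+2\pi\nabla\varphi^\top\bigr]\Bigr).
\]

\begin{theorem}[Undominated pools]\label{thm:undominated}
A regular pool is undominated if and only if the diffusion on $H$ generated by $L_V$ is recurrent. If the diffusion is transient, some smooth pool has strictly smaller price impact at every price.
\end{theorem}
\ProofInAppendix

\begin{corollary}[An undominated replacement for the constant product]\label{cor:replacement}
Let $n\ge4$ and $Q=I$. For all sufficiently large $R$, the pool with value function
\[
V(p)=G(p)\,\bigl(R^2+r(p)^2\bigr)^{-(n-3)/(2n)}
\]
is undominated and has strictly smaller price impact than the constant product at every price.
\end{corollary}
\ProofInAppendix

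%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to Fees and Liquidity Provision}\label{sec:fees}

\noindent\textbf{Fees.}\quad
Parts (a) and (b) of Theorem~\ref{thm:main} already allow retained fees, including fees that depend on the history. A proportional input fee charged by both pools only rescales $\delta$, so it preserves the comparison at spot prices in Theorem~\ref{thm:flat}(b).

\medskip\noindent\textbf{Liquidity provision.}\quad
We compare pools of equal \emph{current} value. This is the capital that providers commit when they can add and remove liquidity proportionally. We do not claim that a fixed initial deposit is worth more in our pools. They hold more of the tokens that have become cheap, and their divergence loss from the peg is larger.

Greater depth also means greater losses to arbitrageurs. The following calculation shows that the advantage can survive this charge. Suppose the tokens follow independent geometric Brownian motions with common volatility $\varsigma$, and capital has an opportunity cost $\rho$. By \eqref{eq:dx}, loss-versus-rebalancing~\cite{MMRZ} accrues at rate $\frac12\varsigma^2\tr D$ per unit of value. A fixed budget for both costs supports a pool value proportional to $1/(\rho+\frac12\varsigma^2\tr D)$. A small order of fixed monetary size on a uniformly chosen pair then has slippage proportional to
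\[
\mathcal J_V:=\bigl(\rho+\tfrac12\varsigma^2\tr D\bigr)\,\tr D^{-1}.
\]

\begin{corollary}[Comparison at equal cost to providers]\label{cor:lvr}
Let $n\ge4$, $\rho>0$, and $\varsigma\ge0$. For all sufficiently small $k>0$, the pool with $V=G\cdot(1+r^2)^{-k/(2n)}$ has strictly smaller $\mathcal J_V$ than the constant product at every price.
\end{corollary}
\ProofInAppendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For a fixed order flow and at equal pool value, unit invariance never harms worst-case expected slippage. With two or three assets, the optimal guarantee forces the swap rule of a weighted geometric mean. With four or more, a pool that favors an arbitrary peg does better at every price. For regular pools and small orders, the absence of such an improvement is equivalent to recurrence.

\begin{thebibliography}{99}\small
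\bibitem{AC} G.~Angeris and T.~Chitra. Improved price oracles: Constant function market makers. arXiv:2003.10001, 2020.
\bibitem{AEC} G.~Angeris, A.~Evans, and T.~Chitra. Replicating market makers. arXiv:2103.14769, 2021.
\bibitem{Aronson} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22, 1968.
\bibitem{AD} B.~Assmann and U.~Degenbaev. From swap axioms to weighted geometric means: A characterization of AMMs. arXiv:2604.16898, 2026.
\bibitem{Brown} L.~D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem{Egorov} M.~Egorov. StableSwap: efficient mechanism for stablecoin liquidity. White paper, 2019.
\bibitem{FPW} R.~Frongillo, M.~Papireddygari, and B.~Waggoner. An axiomatic characterization of CFMMs and equivalence to prediction markets. arXiv:2302.00196, 2023.
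\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{GRGM} M.~Goyal, G.~Ramseyer, A.~Goel, and D.~Mazi\`eres. Finding the right curve: Optimal design of constant function market makers. arXiv:2212.03340, 2022.
\bibitem{JS} W.~James and C.~Stein. Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.}, 1961.
\bibitem{KR} C.~Kardaras and S.~Robertson. Robust maximization of asymptotic growth. \emph{Ann. Appl. Probab.} 22, 2012.
\bibitem{Lee} R.~Lee. All AMMs are CFMMs. All DeFi markets have invariants. A DeFi market is arbitrage-free if and only if it has an increasing invariant. arXiv:2310.09782, 2023.
\bibitem{LPVS} R.~K.~X. Li, A.~Park, A.~Veneris, and S.~F. Singh. Multi-currency AMMs for decentralized FOREX markets: Feasibility \& optimal design. arXiv:2607.26405, 2026.
\bibitem{Balancer} F.~Martinelli and N.~Mushegian. A non-custodial portfolio manager, liquidity provider, and price sensor. White paper, 2019.
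\bibitem{MMRZ} J.~Milionis, C.~C. Moallemi, T.~Roughgarden, and A.~L. Zhang. Automated market making and loss-versus-rebalancing. arXiv:2208.06046, 2022.
\bibitem{Pinsky} R.~G. Pinsky. \emph{Positive Harmonic Functions and Diffusion}. Cambridge University Press, 1995.
\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{SKM} J.~C. Schlegel, M.~Kwa\'snicki, and A.~Mamageishvili. Axioms for constant function market makers. arXiv:2210.00048, 2022.
\bibitem{Stein56} C.~Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.}, 1956.
\bibitem{Stein81} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{Orbital} D.~White, D.~Robinson, and C.~Moallemi. Orbital. Paradigm, 2025.
\bibitem{Wong} T.-K.~L. Wong. Optimization of relative arbitrage. arXiv:1407.8300, 2014.
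\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Full Mathematical Proofs}\label{app:proofs}

\subsection{The optimal weights}

\begin{lemma}[Optimal weights are positive]
The function $C(w)$ attains its minimum over positive weights.
\end{lemma}
\begin{proof}
Write $y_w=w_j(1-e^{-\alpha(w_i)/w_j})$ with $\alpha(v)=v\log(1+\delta/v)$. This is increasing in $w_i$ and $w_j$, and at most $\min\{w_j,\alpha(w_i)\}$. It therefore extends continuously by $0$ when $w_iw_j=0$, and $C$ has a minimizer $w$ on the closed simplex. Also $y_{\lambda w}\ge\lambda y_w$ for $0<\lambda\le1$, because $y_{\lambda w}$ at size $\delta$ equals $\lambda y_w$ at size $\delta/\lambda$.

Suppose some weight vanishes. By strong connectivity, some pair $(i,j)$ of positive probability has $w_i=0<w_j$. Replace $w$ by $(1-\epsilon)w+\epsilon e_i$. No output falls by more than $\epsilon$. On the pair $(i,j)$, the output rises from $0$ to a quantity whose ratio to $\epsilon$ tends to infinity as $\epsilon\to0$. By Fatou's lemma, $C$ decreases for small $\epsilon$, a contradiction.
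\end{proof}

Until the end of Section~\ref{app:upper}, $w$ denotes such a minimizer and $C^*=C(w)$. For an order $(i,j,\delta)$, put
\[
t^w=\delta e_i-y_we_j,\qquad \xi=\frac{w}{w+t^w},\qquad \eta=\log\xi,\qquad d\nu=\frac{d\mu}{\xi_j}.
\]
Thus $\eta$ is the move in log prices that the order causes in the pool of $\Phi_w$. We have $w\cdot\eta=0$ and $|\eta_k|\le\delta/w_k$. In particular, $\nu$ is finite and equivalent to $\mu$.

The vector $\eta$ is a positive multiple of $e_j/w_j-e_i/w_i$. By connectivity these vectors span $w^\perp$, which is a complement of $\R\one$. We may therefore fix a linear map $T:\R^n\to\R^d$ with kernel $\R\one$ such that
\begin{equation}\label{eq:white}
\int (T\eta)(T\eta)^\top d\nu=I .
\end{equation}

\begin{lemma}[No drift]\label{lem:drift}
For every $v\in H$, $\ \int(\xi-\one-\eta)\cdot v\,d\nu=0$.
\end{lemma}
\begin{proof}
Let $F(\pi,t)=\sum_k\pi_k\log(1+t_k/\pi_k)$. The output $y_w$ is determined by $F(w,t^w)=0$. At the point $(w,t^w)$,
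\begin{equation}\label{eq:F}
\nabla_\pi F=\xi-\one-\eta,\qquad \nabla_tF=\xi .
\end{equation}
Implicit differentiation gives $\nabla_wy_w=(\xi-\one-\eta)/\xi_j$. The claim is the first-order condition for $w$.
\end{proof}

\subsection{A bound for arbitrary mechanisms}

Fix a state $s$ of an AMM and write $V=V_s$. As an infimum of linear functions, $V$ is concave and homogeneous. By Assumption~\ref{ass:pareto}, every reachable reserve vector has some coordinate at least as large as that of $x(s)$, so $V>0$. Hence
\[
V(p)=\Phi_w(p)\,\varphi(T\log p)
\]
for a positive, locally Lipschitz function $\varphi$ on $\R^d$. At points where $\varphi$ is differentiable, which is almost everywhere, put
\[
L\varphi(a):=\int\bigl[\varphi(a+T\eta)-\varphi(a)-T\eta\cdot\nabla\varphi(a)\bigr]\,d\nu .
\]

\begin{lemma}[Lower cost forces superharmonicity]\label{lem:dual}
If $\varphi$ is differentiable at $a=T\log p$, then $\nabla V(p)$ is a limit of reserves reachable from $s$, and
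\[
C^*-C_s(p)\le-\frac{L\varphi(a)}{\varphi(a)} .
\]
\end{lemma}
\begin{proof}
Choose states $s_m$ reachable from $s$ such that $p\cdot x(s_m)\to V(p)$ and the expected slippage at $s_m$ tends to $C_s(p)$. The vectors $x(s_m)$ are bounded. Any limit point $\bar x$ satisfies $q\cdot\bar x\ge V(q)$ for all $q$, with equality at $q=p$. So $x(s_m)\to\nabla V(p)$. The limiting value shares are
\[
\pi=\frac{p\,\nabla V(p)}{V(p)}=w+\frac{T^\top\nabla\varphi(a)}{\varphi(a)} .
\]

Let $\bar y$ be the upper limit of the outputs of an order at $s_m$, and put $\bar t=\delta e_i-\bar ye_j$. Outputs lie in $[0,1]$, so Fatou's lemma gives
\begin{equation}\label{eq:fatou}
C^*-C_s(p)\le\int(\bar y-y_w)\,d\mu .
\end{equation}
Every state reachable from $s_m$ is reachable from $s$, so its reserves are worth at least $V(p\zeta)$ at prices $p\zeta$. Apply this to the states in the definition of output and pass to the limit:
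\begin{equation}\label{eq:support}
\zeta\cdot(\pi+\bar t)\ge\frac{V(p\zeta)}{V(p)}\qquad\text{for all }\zeta\in\R^n_{>0}.
\end{equation}
Take $\zeta=\xi$. Since $\xi\cdot(w+t^w)=1$, $\Phi_w(\xi)=1$, and $\pi-w\in H$, this reads
\[
\xi_j(\bar y-y_w)\le(\xi-\one)\cdot(\pi-w)+1-\frac{\varphi(a+T\eta)}{\varphi(a)} .
\]
Integrate against $\nu$, and use Lemma~\ref{lem:drift} to replace $\xi-\one$ by $\eta$. We obtain $\int(\bar y-y_w)\,d\mu\le-L\varphi(a)/\varphi(a)$. Now apply \eqref{eq:fatou}.
\end{proof}

Applied to the pool of $\Phi_{w'}$, the lemma gives
\[
C(w')-C^*\ge\int\bigl(e^{(w'-w)\cdot\eta}-1-(w'-w)\cdot\eta\bigr)\,d\nu .
\]
The right side is positive unless $w'-w$ is orthogonal to $w^\perp$, which forces $w'=w$. Thus the minimizer $w=w^*$ is unique.

Below, $\tilde\varphi$ denotes the convolution of $\varphi$ with a smooth probability density supported in the unit ball. Because $\varphi$ is locally Lipschitz, $L$ commutes with this convolution.

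\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}

\begin{proof}[Proof of (a)]
Let $\ell(a)=1-|a|^2/R^2$ and $\chi=\ell_+^2$. We claim that, for $R$ large in terms of $\mu$,
\begin{equation}\label{eq:barrier}
L\chi\ge-4d^2R^{-2}\chi\qquad\text{on }\{|a|<R\}.
\end{equation}
Put $\Lambda=\ell(a+T\eta)-\ell(a)=-(2a\cdot T\eta+|T\eta|^2)/R^2$. For $\ell>0$ we have $(\ell+\Lambda)_+^2-\ell^2-2\ell\Lambda\ge\min\{\Lambda^2,\ell|\Lambda|\}$. Also $L\ell=-d/R^2$ by \eqref{eq:white}. Therefore
\[
L\chi\ge-\frac{2d\ell}{R^2}+\int\min\{\Lambda^2,\ell|\Lambda|\}\,d\nu .
\]
If $\ell\ge1/(2d)$, dropping the integral gives \eqref{eq:barrier}. Otherwise $|a|^2>R^2/2$. For large $R$ we then have $|\Lambda|\le1/(2d)$ and $\int\Lambda^2d\nu=4|a|^2/R^4+O(R^{-3})\ge R^{-2}$. The integrand is at least $2d\ell\Lambda^2$, so $L\chi\ge0$. This proves the claim.

Translate the coordinate $a$ so that $q$ corresponds to the origin. Suppose that $C^*-C_s(p)>5d^2/R^2$ whenever $|a|\le R+1$. Lemma~\ref{lem:dual} gives $L\tilde\varphi\le-5d^2R^{-2}\tilde\varphi$ on $\{|a|<R\}$.

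The ratio $\chi/\tilde\varphi$ attains a positive maximum $\lambda$ at some point $a_0$ of that ball. Then $\lambda\tilde\varphi-\chi$ is nonnegative and vanishes at $a_0$ together with its gradient. Hence
\[
\lambda L\tilde\varphi(a_0)\ge L\chi(a_0)\ge-4d^2R^{-2}\lambda\tilde\varphi(a_0),
\]
a contradiction. Since the seminorms $|Tz|$ and $|Pz|$ are equivalent, (a) follows.
\end{proof}

\begin{lemma}[Liouville property]\label{lem:liouville}
Let $d\le2$ and suppose that $L\varphi\le0$ almost everywhere. Then $L\varphi=0$ almost everywhere, and $\varphi(\,\cdot+T\eta)=\varphi$ for almost every order.
\end{lemma}
\begin{proof}
The operator $L$ generates a compensated compound Poisson process $Z$ with bounded jumps. We use the Chung--Fuchs theorem \cite[\S\S35--37]{Sato}: a L\'evy process in dimension at most two, with mean zero and finite variance, spends infinite expected time in every neighborhood of the origin.

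Let $\psi\ge0$ be smooth with $L\psi\le0$. Dynkin's formula up to the exit times of large balls gives
\[
\psi(a)\ge\mathbb E\int_0^\infty(-L\psi)(a+Z_t)\,dt .
\]
As $L\psi$ is continuous, this forces $L\psi(a)=0$ for every $a$.

Now take $\psi=\sqrt{\tilde\varphi}$ and use the identity
\[
L\tilde\varphi(a)=2\psi(a)L\psi(a)+\int\bigl(\psi(a+T\eta)-\psi(a)\bigr)^2d\nu .
\]
Since $L\tilde\varphi\le0$, also $L\psi\le0$. Both therefore vanish, and so does the integral. Every vector in the support of the jump measure is thus a period of $\tilde\varphi$. Letting the mollifier shrink gives both conclusions.
\end{proof}

\begin{proof}[Proof of (b)]
By Lemma~\ref{lem:dual}, Lemma~\ref{lem:liouville} applies. The jumps may lie in a lattice, so we still have to show that $\varphi$ is constant.

Fix a point $a=T\log p$ of differentiability with $L\varphi(a)=0$. Since $C^*-C_s(p)\ge0$, the proof of Lemma~\ref{lem:dual} shows that \eqref{eq:support} is an equality at $\zeta=\xi$ for almost every order. Periodicity gives $V(p\xi\zeta)=V(p\zeta)$ for all $\zeta$. Hence the function
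\[
\zeta\longmapsto(\xi\zeta)\cdot(\pi+\bar t)-V(p\zeta)/V(p)
\]
is nonnegative and vanishes at $\zeta=\one$. Its $i$th partial derivative there is zero:
\[
\frac{w_i}{w_i+\delta}\,(\pi_i+\delta)=\pi_i,\qquad\text{so}\qquad\pi_i=w_i .
\]
Every token is an input with positive probability, so $\pi=w$. Thus $\nabla\varphi=0$ almost everywhere, and $V=\kappa\Phi_w$ for a constant $\kappa>0$.

Put $k=\kappa\Phi_w(w)$. For a reachable reserve vector $x$, the inequality $p\cdot x\ge V(p)$ at $p=w/x$ says that $\Phi_w(x)\ge k$. Any $\bar x$ with $\Phi_w(\bar x)=k$ equals $\nabla V(w/\bar x)$, and so is a limit of reachable reserves.

Now let $x'$ be any positive vector with $\Phi_w(x')>k$. Some multiple $\lambda x'$ with $\lambda<1$ lies on the level set, so some reachable reserve vector is strictly below $x'$ in every coordinate. By Assumption~\ref{ass:pareto} this cannot happen for $x'=x(s)$. Hence $\Phi_w(x(s))=k$. The same observation, together with $\Phi_w\ge k$ on reachable reserves, identifies the output of every order.
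\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}\label{app:upper}

\begin{proof}
Let $R\ge1$ and $\varepsilon\le1$. For $u=\log x$, put
\[
\sigma(u)^2=R^2+|Tu|^2,\qquad h(u)=\varepsilon\log\sigma(u)^2,
\]
so that $\log\Phi=w\cdot u+h(u)$. Implied constants depend only on $\mu$. The derivatives of $h$ of order $m\in\{1,2,3\}$ are $O(\varepsilon\sigma^{-m})$. A bounded change in $u$ changes $\sigma$ by a bounded factor.

\emph{The function $\Phi$ is an invariant.}
It is homogeneous because $T\one=0$. Put $\pi=w+\nabla h(u)$. For small $\varepsilon$ we have $\pi\ge w/2$ everywhere, and the Hessian of $\log\Phi$ in $x$,
\[
\diag(1/x)\,\bigl(\nabla^2h-\diag(\pi)\bigr)\,\diag(1/x),
\]
is negative definite. So $\Phi$ is strictly increasing and, being log-concave and homogeneous, concave. The bound $\pi\ge w/2$ shows that swaps of every size can be executed and that level sets are closed in $\R^n$. Cheapest points therefore exist. At such a point the value shares are $\pi$, by the Lagrange condition.

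\emph{One order.}
Let $y$ be the output at that point, let $t=\delta e_i-ye_j$, and let $v=\log(\one+t/\pi)$ be the change in $u$. The vector $v$ is bounded, because $v_i$ is bounded and $du_j/du_i=-\pi_i/\pi_j$ along the swap. Preservation of $\Phi$ says
\begin{equation}\label{eq:preserve}
w\cdot v+h(u+v)-h(u)=0 .
\end{equation}
The formula for $v_i$ gives $v_i=-\eta_i+O(\varepsilon/\sigma)$. Then \eqref{eq:preserve} and $w\cdot\eta=0$ give $v=-\eta+O(\varepsilon/\sigma)$. Consequently $y=\pi_j(1-e^{v_j})=y_w+O(\varepsilon/\sigma)$.

Since $\pi\cdot v=F(\pi,t)$, we can rewrite \eqref{eq:preserve} as
\[
F(\pi,t)+\bigl[h(u+v)-h(u)-\nabla h(u)\cdot v\bigr]=0 .
\]
The coordinates of $w$, $\pi$, $w+t^w$, and $\pi+t$ are bounded away from zero. So $F$ has bounded second derivatives on the segment from $(w,t^w)$ to $(\pi,t)$. Expand $F$ to first order using \eqref{eq:F}, and expand the bracket to second order:
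\[
\xi_j(y-y_w)=(\xi-\one-\eta)\cdot\nabla h(u)+\tfrac12\eta^\top\nabla^2h(u)\,\eta+O\Bigl(\frac{\varepsilon^2}{\sigma^2}+\frac{\varepsilon}{\sigma^3}\Bigr).
\]

\emph{Averaging.}
Integrate against $\nu$. The first term vanishes by Lemma~\ref{lem:drift}. By \eqref{eq:white}, with $a=Tu$, the second becomes
\[
\frac\varepsilon2\,\Delta_a\log(R^2+|a|^2)=\varepsilon\Bigl(\frac d{\sigma^2}-\frac{2|a|^2}{\sigma^4}\Bigr)\ge\frac{\varepsilon(d-2)}{\sigma^2}.
\]
Since $d\ge3$, we can fix $R$ large and $\varepsilon$ small so that
\[
\int(y-y_w)\,d\mu\ge\frac{\varepsilon}{\sigma^2}\bigl(d-2-O(\varepsilon+1/R)\bigr)\ge\frac{\varepsilon}{2\sigma^2}.
\]
Finally, $Tu=T\log\pi-T\log p$ and $\log\pi$ is bounded. So $\sigma^2$ is at most a constant times $1+r(p)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}

From now on $z=P\log p$ and $r=|z|$. If $V=G\,e^{-U(z)/n}$ and $g=\nabla U\in H$, then \eqref{eq:D} gives
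\begin{equation}\label{eq:N}
n\pi=\one-g,\qquad N:=nD=I-E-\tfrac1ngg^\top+\nabla^2U,\qquad E:=P\diag(g)P .
\end{equation}
For $g,v\in H$, the entries of $P$ give
\begin{equation}\label{eq:traces}
\tr\bigl(P\diag(v)P\bigr)=0,\qquad\tr\bigl(E\diag(v)\bigr)=(1-\tfrac2n)\,g\cdot v .
\end{equation}
In particular, $\tr E=0$ and $\|E\|^2\le\tr E^2=(1-\frac2n)|g|^2$.

In this subsection $U=\frac12\log(2+r)$. For $r>0$, put $\omega=z/r$, $\Pi=I-\omega\omega^\top$, and $\theta=1/(4+2r)<\frac14$. Then $g=\theta\omega$ and $\nabla^2U=b\Pi-2\theta^2\omega\omega^\top$, where $b=\theta/r$. Hence $N=N_0-E$ with
\[
N_0=(1+b)\Pi+(1-\gamma)\omega\omega^\top,\qquad \gamma=(2+\tfrac1n)\theta^2\le\tfrac94\theta^2\le\tfrac9{64}.
\]
Thus $N\ge(\frac{55}{64}-\|E\|)I\ge\frac{39}{64}I$. We will also use
\[
\beta:=\frac b{1+b}=\frac{2\theta^2}{1-4\theta+2\theta^2},\qquad 2\theta^2(1+4\theta)\le\beta\le16\theta^2 .
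\]

\begin{lemma}[Inverse depth]\label{lem:Gamma}
As a function of $g$, the operator $\Gamma=N^{-1}$ extends to the ball $\{g\in H:|g|\le\frac14\}$. The extension is Lipschitz in operator norm with an absolute constant, has $\Gamma(0)=I$, and satisfies
\[
\tr\Gamma(g)\le d\,\bigl(1-|g|^2/10\bigr).
\]
\end{lemma}
\begin{proof}
We have $\Gamma=N_0^{-1}(I-EN_0^{-1})^{-1}$ with $\|EN_0^{-1}\|<\frac13$, and
\[
N_0^{-1}=I-\frac{2}{1-4\theta+2\theta^2}\bigl(\theta^2I-gg^\top\bigr)+\frac{2+1/n}{1-\gamma}\,gg^\top,\qquad\theta=|g| .
\]
Both denominators are at least $\frac18$ on the ball, and $E$ is linear in $g$ with $\|E\|\le|g|$. This proves the claims about the extension.

For the trace, use the resolvent identity
\[
\Gamma=N_0^{-1}+N_0^{-1}EN_0^{-1}+N_0^{-1}E\Gamma EN_0^{-1}.
\]
The first term has trace $d-(n-2)\beta+\gamma/(1-\gamma)\le d-(n-2)\beta+2.62\,\theta^2$. Because $\tr E=0$, the second has trace
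\[
(\omega^\top E\omega)\bigl[(1-\gamma)^{-2}-(1-\beta)^2\bigr]\le\theta\,(2\beta+5.7\,\theta^2).
\]
The third has trace at most $\|N_0^{-1}\|^2\|\Gamma\|\tr E^2\le\kappa_n\theta^2$, where
\[
\kappa_n=\Bigl(\frac{64}{55}\Bigr)^2\frac{1-2/n}{\frac{55}{64}-\frac14\sqrt{1-2/n}},\qquad\kappa_4<1,\qquad\kappa_n<2.23\ \text{ for all }n.
\]
For $n\ge4$ and $\theta\le\frac14$,
\[
(n-2-2\theta)\beta\ge(n-2-2\theta)(2+8\theta)\theta^2\ge2(n-2)\theta^2+8\theta^3 .
\]
Adding the three terms gives $d-\tr\Gamma\ge\bigl(2(n-2)-2.62-\kappa_n\bigr)\theta^2$. The coefficient exceeds $0.38$ for $n=4$ and $2n-8.85$ for $n\ge5$. In both cases it exceeds $d/10$.
\end{proof}

\begin{lemma}[The trading surface]\label{lem:surface}
The function $\Phi$ is a $C^1$ invariant whose pool accepts swaps of every size. Its level set $\{\Phi=1\}$ consists of the points $\nabla V(p)$ with $r(p)>0$, which have spot prices $p$, and of the flat face
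\[
\mathcal F=\bigl\{\tfrac1nV(\one)(\one-g) : g\in H,\ |g|\le\tfrac14\bigr\},
\]
which has spot prices $\one$.
\end{lemma}
\begin{proof}
By \eqref{eq:dx} and $N>0$, the function $V$ is concave on every segment that misses the ray through $\one$. All other segments are limits of these, so $V$ is concave. It is strictly concave on the simplex $\sum_kp_k=1$, since every segment there has a part off the ray. The one-sided derivative of $f$ at $0$ in direction $v$ is $\frac1n\one\cdot v-\frac1{4n}|Pv|$. So the supergradients of $V$ at $\one$ form $\mathcal F$.

All value shares are at least $3/(4n)$, so $V$ tends to $0$ at the boundary of the simplex. The infimum defining $\Phi(x)$ is therefore attained at a positive $p$. A point $p$ is a minimizer exactly when $x/\Phi(x)$ is a supergradient of $V$ at $p$, and strict concavity makes it unique up to scale. Conversely, every supergradient $x$ has $\Phi(x)=1$.

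As an infimum of linear functions with a unique minimizer, $\Phi$ is concave and $C^1$, with $\nabla\Phi=p/V(p)$. Its logarithmic derivatives are the value shares. Their lower bound shows that $\Phi$ is strictly increasing and that every swap can be executed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Symmetry is clear from the formula for $V$. For (a), swapping the fraction $\tau$ of a reserve one for one moves $g$ from $0$ to $\tau(e_j-e_i)$. This stays in the face when $\tau\sqrt2\le\frac14$.

For (c), the limit equals $\tr\Gamma/d$ by \eqref{eq:small}. From $N\ge N_0-\frac14I$ we get $\tr\Gamma\le\frac{64}{39}+(n-2)/b$, and $1/b=4r+2r^2$.

For (b), all implied constants are absolute. By homogeneity, work on $\{\Phi=1\}$. Follow an $(i,j)$ swap as $\tau=n\delta$ increases. Let $(\one-g(\tau))/n$ be the value shares at the current spot prices. Let $m(\tau)$ be the current spot rate $p_i/p_j$ divided by its initial value. Both are continuous, and
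\[
ny=\int_0^{n\delta}m(\tau)\,d\tau .
\]
For the constant product, $m(\tau)=(1+\tau)^{-2}$.

If the swap starts in $\mathcal F$ with $|g(0)|\le\frac18$, it stays in $\mathcal F$ for $\tau\le\frac1{12}$ and has no slippage. Assume otherwise, and put $\theta_0=|g(0)|>0$. At the current spot prices,
\[
\frac{n\,p\,x'}{V}=\lambda\,(e_i-e_j),\qquad\lambda(\tau)=\frac{1-g_i(\tau)}{1-g_i(0)+\tau}\le\frac53 .
\]
Since $\mathcal F$ is convex, the swap meets it in at most one interval. Off the face, \eqref{eq:dx} gives $z'=-\lambda\Gamma(e_i-e_j)$. On the face, $m$ is constant. Writing $\Gamma_{[ij]}=(e_i-e_j)^\top\Gamma(e_i-e_j)\ge0$, we have in both cases
\begin{equation}\label{eq:rate}
-(\log m)'\le\lambda(\tau)\,\Gamma_{[ij]}(g(\tau)).
\end{equation}

We next bound the motion of $g$. Off the face, $g'=\nabla^2U\,z'$ is $O(|g|^2)$, because
\[
\nabla^2U\,\Gamma=\Bigl(\beta\Pi-\frac{2\theta^2}{1-\gamma}\,\omega\omega^\top\Bigr)(I-EN_0^{-1})^{-1}.
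\]
On the face, $g'=-\lambda(e_i-e_j)$ is bounded. If the swap visits the face, it either starts there with $|g|>\frac18$ or enters at $|g|=\frac14$. For small $\tau_0$, it therefore has $|g|\ge\frac1{16}$ while on the face. Hence $g'=O(|g|^2)$ throughout, and Gr\"onwall's inequality gives $g(\tau)=g(0)+O(\tau\theta_0^2)$.

It follows that
\[
(1+\tau)\lambda(\tau)=1-\frac{\tau g_i(0)}{1+\tau}+O(\tau\theta_0^2).
\]
Lemma~\ref{lem:Gamma} gives $\Gamma_{[ij]}(g(\tau))=\Gamma_{[ij]}(g(0))+O(\tau\theta_0^2)$ and $\Gamma_{[ij]}(g(0))=2+O(\theta_0)$. So \eqref{eq:rate} becomes
\[
-(1+\tau)(\log m)'\le\Gamma_{[ij]}(g(0))-\frac{2\tau g_i(0)}{1+\tau}+O(\tau\theta_0^2).
\]
Average over ordered pairs. The middle term vanishes because $g(0)\in H$. The first averages to $2\tr\Gamma/d\le2-\theta_0^2/5$. For a small absolute $\tau_0$, the averaged right side is thus less than $2$ on $[0,\tau_0]$.

The average of $\log m(\tau)$ therefore exceeds $-2\log(1+\tau)$ for $0<\tau\le\tau_0$. By Jensen's inequality, the average of $m(\tau)$ exceeds $(1+\tau)^{-2}$. Integration in $\tau$ proves (b).
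\end{proof}

\subsection{Proof of Theorem~\ref{thm:undominated} and the corollaries}

For a regular pool, $L_V$ is uniformly elliptic, and its coefficients are bounded together with their derivatives. We use the following standard facts about such operators.
\begin{enumerate}[label=(\roman*),nosep]
\item If the diffusion is recurrent, every positive $C^2$ function with $L_V\varphi\le0$ is constant. If it is transient, then for each smooth, compactly supported $q\ge0$ with $q\not\equiv0$, the equation $L_V\varphi=-q$ has a positive smooth solution \cite[Ch.~4]{Pinsky}.
\item The diffusion is recurrent if, outside a compact set, some $C^2$ function $\psi$ tending to infinity satisfies $L_V\psi\le0$ \cite[Ch.~6]{Pinsky}.
\item For times in $[1,2]$, the transition density is bounded below uniformly over pairs of points at bounded distance \cite{Aronson}.
\item Harnack's inequality, including its version with a bounded right side, and the interior $L^2$ and Schauder estimates hold on balls of fixed radii. Their constants do not depend on the center \cite[Chs.~6 and~8]{GT}.
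\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:undominated}]
\emph{Recurrent case.}
Write a competing value function as $V'=V\varphi$. By \eqref{eq:D},
\begin{equation}\label{eq:Dprime}
D'-D=-\frac1\varphi\bigl[\nabla^2\varphi-\diag(\nabla\varphi)+\pi\nabla\varphi^\top+\nabla\varphi\,\pi^\top\bigr].
\end{equation}
The map $D\mapsto\tr(QD^{-1})$ is convex with gradient $-A$, so $\mathcal I_{V'}-\mathcal I_V\ge L_V\varphi/\varphi$. If $\mathcal I_{V'}\le\mathcal I_V$ everywhere, then $\varphi$ is constant by (i), and the two price impacts agree.

\emph{Transient case.}
We construct a smooth function $\psi$ and a bounded function $\chi>0$ such that
\begin{equation}\label{eq:goal}
L_V\psi=-\chi,\qquad|\nabla\psi|^2+|\nabla^2\psi|^2=O(\chi).
\end{equation}
This suffices. Indeed, for small $\varepsilon$ the function $V'=Ve^{\varepsilon\psi}$ defines a smooth pool, and \eqref{eq:Dprime} with Taylor's formula gives
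\[
\mathcal I_{V'}-\mathcal I_V=\varepsilon L_V\psi+O\bigl(\varepsilon^2(|\nabla\psi|^2+|\nabla^2\psi|^2)\bigr)=-\varepsilon\chi\,(1+O(\varepsilon))<0 .
\]

Take $\varphi_0>0$ with $L_V\varphi_0=-q$ as in (i). Put $\psi_0=\log\varphi_0$ and
\[
\Theta:=-L_V\psi_0=\nabla\psi_0^\top A\,\nabla\psi_0+q/\varphi_0\ \ge0 .
\]
By (iv), $\nabla\psi_0$ is bounded, so $\Theta$ is smooth, bounded, and not identically zero. Let $\chi=(1-L_V)^{-1}\Theta$ be its image under the resolvent of the diffusion. Then $\chi$ is smooth, bounded, and positive, and $\psi=\psi_0-\chi$ satisfies $L_V\psi=-\chi$. Write $B_k$ for the ball of radius $k$ about a point $z$. By (iii),
\[
\int_{B_3}\Theta=O(\chi(z)).
\]

Suppose $B_4$ misses the support of $q$. Apply the interior estimates to $\varphi_0$ minus its mean over $B_3$, and then Poincar\'e's inequality. This bounds $|\nabla\varphi_0|^2+|\nabla^2\varphi_0|^2$ on $B_2$ by a constant times $\int_{B_3}|\nabla\varphi_0|^2$. By Harnack's inequality, $\varphi_0$ is comparable to $\varphi_0(z)$ on $B_3$. Since $\nabla\psi_0$ is bounded, we obtain
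\[
\sup_{B_2}\bigl(|\nabla\psi_0|^2+|\nabla^2\psi_0|^2\bigr)=O\Bigl(\int_{B_3}|\nabla\psi_0|^2\Bigr)=O(\chi(z)).
\]
In particular, $\|\Theta\|_{C^1(B_2)}=O(\chi(z))$. Harnack's inequality for $(1-L_V)\chi=\Theta$ now gives $\sup_{B_1}\chi=O(\chi(z))$. The Schauder estimate then gives $|\nabla\chi(z)|+|\nabla^2\chi(z)|=O(\chi(z))$. As $\chi$ is bounded, \eqref{eq:goal} holds at $z$.

The remaining points $z$ lie in a compact set. There \eqref{eq:goal} holds because $\psi$ is smooth and $\chi$ is continuous and positive.
\end{proof}

Both corollaries concern \eqref{eq:N} with $U=\frac k2\log\sigma^2$, where $\sigma^2=R^2+r^2$. For this choice,
\begin{equation}\label{eq:radial}
g=\frac{kz}{\sigma^2},\qquad|g|\le\frac k\sigma,\qquad\|\nabla^2U\|\le\frac k{\sigma^2},\qquad\Delta U\ge\frac{k(n-3)}{\sigma^2}.
\end{equation}
The pool is regular when $k$ is fixed and $R$ is large, and also when $R=1$ and $k$ is small.

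\begin{proof}[Proof of Corollary~\ref{cor:replacement}]
Here $k=n-3$, and implied constants depend only on $n$. Expanding $N^{-1}$ to second order and using \eqref{eq:traces} and \eqref{eq:radial}, we get
\[
\tr N^{-1}=d-\Delta U+(1-\tfrac1n)|g|^2+O(\sigma^{-3})\le d-\frac{k^2}{n\sigma^2}+O(\sigma^{-3}).
\]
For large $R$ this is everywhere less than $d$, the value for the constant product.

Fix such an $R$ and let $r\to\infty$. Then $A=n^2(I+2E+O(r^{-2}))$ and $P\pi=-g/n$. By \eqref{eq:traces},
\[
n^{-2}L_V\log r=\Delta\log r-2(1-\tfrac1n)\,g\cdot\nabla\log r+O(r^{-3})=-\frac{k(1-2/n)}{r^2}+O(r^{-3}).
\]
This is negative for large $r$. The diffusion is recurrent by (ii), and Theorem~\ref{thm:undominated} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lvr}]
Here $R=1$ and $k$ is small. By \eqref{eq:radial}, $\|N-I\|^2=O(k^2/\sigma^2)$, and so
\[
\tr N=d+\Delta U+O(k^2/\sigma^2),\qquad\tr N^{-1}=d-\Delta U+O(k^2/\sigma^2).
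\]
With $\lambda=\varsigma^2/(2n)$, it follows that
\[
\mathcal J_V/n=(\rho+\lambda\tr N)\tr N^{-1}=d(\rho+\lambda d)-\rho\,\Delta U+O(k^2/\sigma^2).
\]
The first term is the value for the constant product. Since $\rho\,\Delta U\ge\rho k/\sigma^2$, the rest is negative at every price once $k$ is small enough.
\end{proof}

\end{document}
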